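# Multi-Instance Kernels with Optimal Margin for Every Bag Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods handle multi-instance data by mapping each bag to a single feature vector. Gärtner, Flach, Kowalczyk and Smola showed that a set kernel can preserve separability, but their kernel is tuned to a bound on the bag size, and its margin vanishes as that bound grows. This paper removes the bag size from their theorem and determines the best possible margin. For every smooth instance kernel in dimension $d\ge5$, an explicit kernel on bags turns instance margin $\gamma$ into bag margin $\Omega(\gamma^{(d-1)/2})$, however large the bags are. For Gaussian and inhomogeneous nonlinear polynomial instance kernels, no kernel on bags does better by more than a constant factor, even on bags of two instances.

## 1. Introduction

In multi-instance (MI) learning an example is a bag of instances, which is positive when at least one of its instances is (Dietterich et al., 1997). A support vector machine can be trained on such examples once a kernel on bags is given. The guarantees it then enjoys depend on the margin by which that kernel separates the two classes.

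The basic result on this question is Theorem 4.4 of Gärtner et al. (2002): a concept separable with non-zero margin by an instance kernel $k_I$ gives an MI concept separable with non-zero margin by $\sum_{x\in X,y\in Y}k_I^p(x,y)$. The exponent $p$ grows with the largest bag size $m$. Once the feature vectors are normalized, the margin is $O(1/m)$.

We show that bag size need not cost anything. For instances in the unit ball of $\mathbb R^d$, $d\ge5$, and a Gaussian instance kernel, the best margin attainable by any kernel on bags is

$$\Theta\big(\gamma^{(d-1)/2}\big)\qquad\text{for every }2\le m\le\infty .$$

Here $\gamma$ is the instance margin, and the constants depend only on $d$ and $k_I$. The kernel attaining this bound is explicit, and it gives the same guarantee for every smooth instance kernel. For arbitrary bounded instance kernels, we also characterize when a margin independent of the bag size exists at all.

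Section 2 fixes the setting and reviews earlier work. Section 3 examines simple kernels on bags and introduces our features. Section 4 constructs the kernel and bounds its margin. Section 5 proves the matching limit and states the main theorem.

## 2. Margins in the Multi-Instance Setting

Let $k_I$ be a kernel on an instance space $\mathcal X$ with feature map $\phi$, scaled so that $\|\phi\|\le1$. A *score* is a function $f(x)=\langle w,\phi(x)\rangle+\theta$ with $\|w\|\le1$ and $|\theta|\le1$. A *bag* is a finite nonempty set $X\subseteq\mathcal X$. It is *$\gamma$-clear* for $f$ if $|f|\ge\gamma$ on $X$, and its label is then $y_f(X)=\operatorname{sgn}\max_Xf$. Throughout, $0<\gamma\le1/2$. A concept with margin $\epsilon$ in the sense of Gärtner et al. is of this form after shifting and rescaling, with $\gamma$ proportional to $\epsilon$ for bounded weights.

**Definition 2.1** *A kernel on bags with feature map $\Phi$, $\|\Phi\|\le1$, has margin $\mu$ at level $\gamma$ on bags of size at most $m$ if for every score $f$ there are $W$ and $\theta'$ with $\|W\|\le1$, $|\theta'|\le1$ and*

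$$y_f(X)\big(\langle W,\Phi(X)\rangle+\theta'\big)\ge\mu$$

*for all $\gamma$-clear bags with $|X|\le m$. The supremum of $\mu$ over all kernels on bags is $\mu_m(\gamma)$. The value $m=\infty$ means that the size is unrestricted.*

The kernel may depend on $k_I$, $\gamma$ and $m$, but not on the unknown concept. We will prove margins through the following observation. Suppose that $N\ge1$ and that, for all scores and clear bags,

$$\|W_f\|^2\le N,\qquad\|\Phi(X)\|^2\le N,\qquad\langle W_f,\Phi(X)\rangle\begin{cases}=0&\text{if }X\text{ is negative,}\\ \ge1&\text{if }X\text{ is positive.}\end{cases}\tag{1}$$

Dividing both vectors by $\sqrt N$ and using the offset $-1/(2N)$ then gives margin $1/(2N)$.

Except in Proposition 3.2, $\mathcal X$ is the closed unit ball $B\subset\mathbb R^d$ with $d\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and $k_I$ and may change from line to line. The symbol $\asymp$ means equality up to such factors.

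**Definition 2.2** *The kernel $k_I$ is smooth if $\phi$ extends to a $C^3$ map on a neighborhood of $B$. It contains quadrics if there is a continuous $\rho>0$ on $B$ such that $\rho q$ is a multiple of a score for every polynomial $q$ of degree at most two.*

**Example 2.1** *The Gaussian kernel $e^{-|x-y|^2/2\sigma^2}$ has both properties, since its features can be taken to be multiples of the monomials times $\rho(x)=e^{-|x|^2/2\sigma^2}$. So does $((1+\langle x,y\rangle)/2)^p$ for $p\ge2$, with $\rho=1$.*

Later analyses of MI learning have concerned sample complexity (Sabato & Tishby, 2012) and the consistency and convexity of SVM formulations (Doran & Ray, 2014). Closer to our question are the polynomials of Klivans and Servedio (2008) for intersections of halfspaces. With the roles of points and halfspaces exchanged, they give kernels on bags of degree $O(\gamma^{-1/2}\log m)$ or $O(m\log m\log(1/\gamma))$. The resulting margin guarantees are free of $d$, but they vanish with $m$ and are superpolynomially small in $\gamma$. In unbounded dimension, Jayaram et al. (2026) prove that single vectors approximating the maximum inner product over a bag need very many coordinates. Bun and Juvekar (2026) prove a margin bound of $2^{-\Omega(d)}$ for a conjunction of two halfspace tests with a gap exponentially small in $d$. Section 5 builds on their method.

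## 3. Kernels on Bags

### 3.1 Set Kernels

The loss caused by large bags cannot be repaired by a better exponent or by the usual normalizations.

**Proposition 3.1** *Let $k$ be a continuous kernel on $B$ with $k(x,x)=1$, and suppose some score takes values above $\gamma$ and below $-\gamma$. Then $\sum_{x\in X,y\in Y}k(x,y)$ has margin at most $2/m$ on bags of size at most $m$, whether it is divided by $m^2$, divided by $|X||Y|$, or normalized in feature space.*

**Proof:** Take $m$ negative instances very close together, so that their feature sum has norm arbitrarily close to $m$. Replacing one by a positive instance changes the label and moves the sum by at most $2$. The normalized vector moves by at most $4/m$, up to an arbitrarily small error. The margin is at most half this distance. $\square$

### 3.2 Occupancy Kernels

An alternative is to record only which regions a bag meets, as in the box-counting kernel of Tao et al. (2004). This is enough to settle the qualitative question.

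**Proposition 3.2** *On an arbitrary instance space, $\mu_\infty(\gamma)>0$ for all $\gamma$ if and only if $\phi(\mathcal X)$ is totally bounded.*

**Proof:** If it is, partition $\mathcal X$ into $N$ cells of diameter at most $\gamma$ in feature space. Let $\Phi(X)$ indicate the cells that meet $X$, and $W_f$ those that meet $\{f\ge\gamma\}$. Since $f\ge0$ on the latter cells, (1) holds.

If it is not, there is a sequence with the $\phi(x_i)$ pairwise $2\varepsilon$ apart, where $0<\varepsilon\le1$. Pass to a subsequence with weak limit $v$ such that $v_i=\phi(x_i)-v$ satisfies $\|v_i\|\ge\varepsilon$ and $|\langle v_i,v_j\rangle|\le\varepsilon^2/4$ for $i\ne j$. The score $f_i=\frac14(\langle v_i,\phi-v\rangle-\varepsilon^2/2)$ is at least $\gamma=\varepsilon^2/16$ at $x_i$ and at most $-\gamma$ at every other $x_j$.

For uniform $\sigma\in\{\pm1\}^n$, the bag $X_\sigma=\{x_{n+1}\}\cup\{x_i:\sigma_i=1\}$ has label $\sigma_i$ under $f_i$. Margin $\mu$ therefore forces $n\mu\le\mathbb E\langle\sum_i\sigma_iW_i,\Phi(X_\sigma)\rangle\le\sqrt n$ for all $n$. $\square$

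For a smooth kernel on $B$ this argument yields margin $c\gamma^d$. The optimal margin is larger than the square root of this.

### 3.3 Probes

Our features record distances from fixed probe points to the nearest instance, as do those of Chen et al. (2006). Following an idea from the approximation of convex bodies (Dudley, 1974), we use probes at spacing about $\delta$ to obtain accuracy $\delta^2$.

Call a number *dyadic* if it is an integer power of two. For dyadic $\delta\le1/8$, let $\Gamma_\delta=(\delta/\sqrt d)\mathbb Z^d$, so that every point is within $\delta/2$ of $\Gamma_\delta$. Let $R_\delta$ consist of $0$ and the dyadic numbers in $[4\delta,1/4]$. For a finite nonempty $X\subset\mathbb R^d$, put $D_X(u)=\min_{x\in X}|x-u|$. For $r\in R_\delta$, the *tokens* of $X$ are

$$\tau_{\delta,r}(X)=\Big\{\big(u,\lfloor D_X(u)^2/\delta^2\rfloor\big):u\in\Gamma_\delta,\ |D_X(u)-r|\le2\delta\Big\}.$$

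Their number is controlled by volume rather than cardinality. The monotonicity used in the next proof is due to Kneser (1951).

**Lemma 3.3** *For $r>0$ we have $r|\tau_{\delta,r}(X)|\le C\delta^{1-d}\operatorname{vol}\{r/8<D_X\le r/4\}$. Moreover,*

$$\sum_{r\in R_\delta}(r+\delta)|\tau_{\delta,r}(X)|\le C\delta^{1-d}\operatorname{vol}\{D_X\le1\}.$$

**Proof:** The grid cubes centered at the probes of $\tau_{\delta,r}(X)$ lie in $\{|D_X-r|\le3\delta\}$. Hence $|\tau_{\delta,r}(X)|\le C\delta^{-d}\operatorname{vol}\{|D_X-r|\le3\delta\}$.

Polar coordinates in each Voronoi cell give $\operatorname{vol}\{D_X\le s\}=\int_0^st^{d-1}\sigma(t)\,dt$. Here $\sigma(t)$ sums, over $x\in X$, the measure of the unit vectors $e$ with $x+te$ in the cell of $x$. Each cell is convex and contains its site, so $\sigma$ is nonincreasing. For $r\ge4\delta$ it follows that

$$\operatorname{vol}\{|D_X-r|\le3\delta\}\le6\delta(2r)^{d-1}\sigma(r/4),\qquad\operatorname{vol}\{r/8<D_X\le r/4\}\ge(r/8)^d\sigma(r/4).$$

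This proves the first claim. The second follows because the sets $\{r/8<D_X\le r/4\}$ are disjoint and the term $r=0$ is covered by the cube count. $\square$

## 4. Separating MI Problems of Any Bag Size

We apply the probes after stretching the instance space in various ways. A *shape* is a dyadic pair $(\alpha,\beta)$ with $\gamma^{1/3}/2\le\beta\le\alpha\le1$. Put $\omega=\sqrt{\beta^3/\alpha}\le\beta$, and fix a maximal $(\omega/\beta)$-separated set $\mathcal E_{\alpha\beta}$ of unit vectors. For $e\in\mathcal E_{\alpha\beta}$, let $T=T_{\alpha\beta e}$ be the linear map that multiplies $e$ by $\omega$ and $e^\perp$ by $\beta$. The *probe kernel* is

$$k_\gamma(X,Y)=\sum_{\alpha,\beta}\ \sum_{e\in\mathcal E_{\alpha\beta}}\sum_\delta\sum_{r\in R_\delta}\kappa_{\alpha\beta}\,(r+\delta)\,\big|\tau_{\delta,r}(T^{-1}X)\cap\tau_{\delta,r}(T^{-1}Y)\big|,\tag{2}$$

where $\kappa_{\alpha\beta}=(\omega^d\alpha^{-1}\beta^{1-d})^{1/2}$ and $\delta$ runs over the dyadic numbers with

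$$2^{-9}\sqrt{\gamma/\beta^3}\le\delta\le1/8.\tag{3}$$

This is a finite positive combination of intersection kernels, and hence a kernel.

Let $\mathcal S$ be the class of $C^3$ functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,3$ have operator norm at most $1$ everywhere. To each $f\in\mathcal S$ we will attach certain tokens, called witnesses. Every positive clear bag holds a witness and no negative bag does. Most of the work lies in showing that there are few of them.

**Witnesses** Let $g\in C^2(\mathbb R^d)$. Call $z$ *tame* for $g$ if $0<g(z)\le1$, $p:=|\nabla g(z)|\le1$, and $\nabla^2g\succeq-I$ on the unit ball about $z$. Let $\delta$ be the dyadic number with $64\delta^2\le g(z)<256\delta^2$.

- If $p<16\delta$, put $r=0$ and let $u\in\Gamma_\delta$ be nearest to $z$.
- Otherwise let $r$ be dyadic with $4r\le p<8r$, and let $u\in\Gamma_\delta$ be nearest to $z+r\nabla g(z)/p$.

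In both cases $r\in R_\delta$ and

$$r+\delta\asymp|\nabla g(z)|+\sqrt{g(z)}.\tag{4}$$

We call $(\delta,r)$ the *parameters* of $z$. With $J=\lfloor|z-u|^2/\delta^2\rfloor$, the *witnesses* of $z$ are $(u,J)$, $(u,J-1)$ and $(u,J-2)$.

**Lemma 4.1** *Let $z$ be tame with parameters $(\delta,r)$.*

*(a) If $z\in X$ maximizes $g$ over $X$, then $\tau_{\delta,r}(X)$ contains a witness of $z$.*

*(b) If $\tau_{\delta,r}(X)$ contains a witness of $z$, then $\max_Xg>0$.*

*(c) A set $Z$ of tame points with parameters $(\delta,r)$ and diameter at most $r+\delta$ has at most $C((r+\delta)/\delta)^{d-1}$ witnesses in total.*

**Proof:** Suppose first that $r=0$, so $|z-u|\le\delta/2$ and $J=0$. A bag containing $z$ holds $(u,0)$, which gives (a). A bag holding a witness has a point $y$ with $|y-z|\le3\delta/2$, and $g(y)\ge(64-24-2)\delta^2>0$. This gives (b).

Now let $r>0$ and $t=p/(2r)\in[2,4)$. For $y=z+v$ with $|v|\le1$, put

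$$\Delta(y)=|z-u|^2-|y-u|^2=2\langle u-z,v\rangle-|v|^2.$$

The choice of $u$ gives $\langle\nabla g(z),v\rangle\ge t(\Delta(y)+|v|^2-2\delta|v|)$. By Taylor's theorem,

$$g(y)-g(z)\ge t\big(\Delta(y)+\tfrac12|v|^2-2\delta|v|\big)\ge t\big(\Delta(y)-2\delta^2\big).\tag{5}$$

In (a) and (b), let $y\in X$ be nearest to $u$. In either case $\Delta(y)>-\delta^2$, so $|y-z|\le2r+2\delta\le1$ and (5) applies. For (b), it gives $g(y)\ge(64-12)\delta^2>0$. For (a), it gives $0\le\Delta(y)\le2\delta^2$. Since $(r-\delta)^2-2\delta^2\ge(r-2\delta)^2$, we get $|D_X(u)-r|\le2\delta$, and the token of $X$ at $u$ is a witness.

In (c) we may assume that $Z$ is finite. If $r<64\delta$, there are at most $C$ possible values of $u$ and $J$. Otherwise take $z\in Z$ with probe $u$. For all $y\in Z$ we have $g(y)-g(z)<192\delta^2$, so (5) yields

$$|z-u|^2-98\delta^2\le D_Z(u)^2\le|z-u|^2.$$

Since $(r-\delta)^2-98\delta^2\ge(r-2\delta)^2$, the probe $u$ occurs in $\tau_{\delta,r}(Z)$. It also determines $J$ up to $C$ choices. Lemma 3.3 gives $|\tau_{\delta,r}(Z)|\le C(r/\delta)^{d-1}$. $\square$

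**Choosing a Shape** Fix $f\in\mathcal S$, and write $H=\nabla^2f$ and $E=\{x\in B:f(x)\ge\gamma\}$. We choose a scale at each point by a stopping rule in the spirit of Fefferman and Phong (1978). Our rule singles out one direction and looks only at negative curvature.

For $x\in E$, let $\lambda_1(x)\le\lambda_2(x)$ be the two smallest eigenvalues of $H(x)$, and let $e_x$ be a unit eigenvector for $\lambda_1(x)$. For $0<b\le1$, put $a=\max(b,-\lambda_1(x))$. Let $L$ be the linear map that multiplies $e_x$ by $\sqrt{b^3/a}$ and $e_x^\perp$ by $b$. Choose the least $b$ such that

$$f(x)\le b^3,\qquad|L\nabla f(x)|\le b^3,\qquad-\lambda_2(x)\le b.\tag{6}$$

These conditions hold at $b=1$ and force $b\ge\gamma^{1/3}$. By continuity the least $b$ exists, and there at least one condition is an equality. Write $L_x$ for the resulting map and put $h_x(\zeta)=b^{-3}f(x+L_x\zeta)$. Since $\|L_x\|\le b$,

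$$0<h_x(0)\le1,\quad|\nabla h_x(0)|\le1,\quad\nabla^2h_x(0)\succeq-I,\quad\|\nabla^2h_x(\zeta)-\nabla^2h_x(0)\|\le|\zeta|.\tag{7}$$

Assign to $x$ the shape with $\alpha\le a<2\alpha$ and $\beta\le b<2\beta$. Assign to it also a vector $e\in\mathcal E_{\alpha\beta}$ with $|e-e_x|\le\omega/\beta$, and the map $T=T_{\alpha\beta e}$.

**Example 4.1** *Suppose $f(x)=2\gamma-cx_1^2$ on $B$, with $\gamma$ small. Then $E$ is a thin slab, $a\asymp1$ and $b\asymp\gamma^{1/3}$. The set $TB$ is a plate along the slab, of thickness about $\gamma^{1/2}$ and width about $\gamma^{1/3}$.*

**Lemma 4.2** *We have $\|L_x^{-1}T\|\le3$ and $\|T^{-1}L_x\|\le6$. The point $T^{-1}x$ is tame for $g_T=2^{-9}\beta^{-3}f\circ T$, and its parameter $\delta$ satisfies (3).*

**Proof:** The number $\omega_x=\sqrt{b^3/a}$ satisfies $1/2\le\omega_x^2/\omega^2\le8$. If $v\in TB$, then $|v|\le\beta$ and $|\langle v,e_x\rangle|\le2\omega$, so $|L_x^{-1}v|^2\le8+1$. If $v\in L_xB$, then $|v|\le2\beta$ and $|\langle v,e\rangle|\le5\omega$, so $|T^{-1}v|^2\le25+4$. Next,

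$$g_T(z)=2^{-9}(b/\beta)^3\,h_x\big(L_x^{-1}T(z-T^{-1}x)\big).\tag{8}$$

By (7), the value and the gradient norm of $g_T$ at $T^{-1}x$ are at most $1$. On the unit ball about this point, $\nabla^2g_T\succeq-2^{-9}\cdot8\cdot9\cdot4\,I\succeq-I$. Finally, $256\delta^2>2^{-9}\gamma/\beta^3$, which gives (3). $\square$

From now on, the parameters and witnesses of $x\in E$ are those of $T^{-1}x$ for $g_T$.

**Counting Witnesses** We first group the points of one shape into clusters, and then count within a cluster.

**Lemma 4.3** *The points of $E$ with shape $(\alpha,\beta)$ can be partitioned into at most $C\alpha^{-1}\beta^{1-d}$ clusters such that any two points $x,y$ of a cluster have the same $e$ and satisfy $|T^{-1}(x-y)|\le1/30$.*

**Proof:** If $\alpha\le2\beta$, then $|\mathcal E_{\alpha\beta}|\le C$ and $\|T^{-1}\|\le2/\beta$. It suffices to split by $e$ and by a grid of side $c\beta$.

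Let $\alpha\ge4\beta$. At every point of this shape, (6) gives

$$\lambda_1\le-\alpha,\qquad\lambda_2\ge-\alpha/2,\qquad|\nabla f|\le\sqrt{ab^3}\le4\alpha\omega.$$

Take three such points $x_0,x,y$, and put $v=y-x$ and $\ell=\max(|x-x_0|,|y-x_0|)$. Then $|\nabla f(y)-\nabla f(x)-H(x_0)v|\le\ell|v|$. Taking the component along $e_{x_0}$ gives

$$|\langle v,e_{x_0}\rangle|\le8\omega+\ell|v|/\alpha.\tag{9}$$

Let $P$ denote the orthogonal projection onto $e_{x_0}^\perp$.

Split the points into at most $C\alpha^{-d}$ pieces of diameter at most $\alpha/2$, and pick $x_0$ in each. Within a piece, (9) gives $|v|\le16\omega+2|Pv|$. Cut the projection of the piece into at most $C(\alpha/\beta)^{d-1}$ sets of diameter at most $\beta$. Their preimages in the piece have diameter at most $18\beta$. Altogether we obtain at most $C\alpha^{-1}\beta^{1-d}$ such parts.

Pick a new $x_0$ in each part, with its own $P$. For $y$ in the part, (9) with $x=x_0$ and $\beta^2/\alpha\le\omega$ give $|\langle y-x_0,e_{x_0}\rangle|\le C\omega$. Also,

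$$\big(H(x_0)-\lambda_1(y)I\big)Pe_y=P\big(H(x_0)-H(y)\big)e_y.$$

The operator on the left is at least $\alpha/2$ on $e_{x_0}^\perp$, so $|Pe_y|\le36\beta/\alpha\le36\omega/\beta$. The vector $e$ assigned to $y$ is therefore within $C\omega/\beta$ of $\pm e_{x_0}$, which leaves at most $C$ choices. For each choice, the part has width at most $C\omega$ along $e$, so its image under $T^{-1}$ has diameter at most $C$. Thus each part splits into at most $C$ clusters. $\square$

Let $\mathcal N(Z,s)$ be the least number of sets of diameter at most $s$ that cover $Z$.

**Lemma 4.4** *Let $h$ be $C^2$ on the ball $|\zeta|\le1/10$ with $\|\nabla^2h-H_0\|\le1/10$, where $H_0$ is symmetric and its two smallest eigenvalues equal $-1$. For dyadic $s$, let $Z_s$ be the subset of the ball where $h>0$ and $s\le|\nabla h|+\sqrt h<2s$. Then*

$$\sum_{s\le s_0}s^{d-2}\mathcal N(Z_s,s)\le C,$$

*with $C$ depending only on $d$ and $s_0$.*

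**Proof:** Let $V$ be spanned by the eigenvectors of $H_0$ whose eigenvalues have modulus at least $1$, and let $P$ be the orthogonal projection onto $V^\perp$. Take $\zeta\in Z_s$ and $\zeta'\in Z_{s'}$ with $s'\le s$, and put $v=\zeta-\zeta'$. Then $|v-Pv|\le|H_0v|\le4s+|v|/10$, so $|v|\le5s+2|Pv|$. Hence $\mathcal N(Z_s,s)\le C\mathcal N(PZ_s,s)$. If $\dim V\ge3$, this is at most $Cs^{3-d}$ and the claim follows.

Otherwise $\dim V=2$, $H_0=-I$ on $V$, and $\|H_0\|\le1$. Put $\sigma=s/16$. We claim that $s'\le\sigma$ implies $|Pv|\ge\sigma$. If not, Taylor's theorem at $\zeta'$, together with $\langle H_0v,v\rangle\le-|v|^2+2|Pv|^2$, gives

$$0<h(\zeta)\le5\sigma^2+2\sigma|v|-\tfrac9{20}|v|^2.$$

Then $|v|\le7\sigma$, $h(\zeta)\le19\sigma^2$ and $|\nabla h(\zeta)|\le10\sigma$. So $|\nabla h(\zeta)|+\sqrt{h(\zeta)}<15\sigma<s$, a contradiction.

Consequently the $(s/32)$-neighborhoods of the sets $PZ_s$ in $V^\perp$ cover no point more than four times. They lie in a ball of bounded radius, and each has $(d-2)$-dimensional volume at least $cs^{d-2}\mathcal N(PZ_s,s)$. Summing the volumes proves the lemma. $\square$

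**Lemma 4.5** *Fix a cluster and a value of $\delta$. Let $n_r$ be the number of distinct witnesses of its points with parameters $(\delta,r)$. Then $\sum_rn_r/(r+\delta)\le C\delta^{1-d}$.*

**Proof:** Let $Y_r$ be the image of those points under $T^{-1}$. By Lemma 4.1(c), it suffices to show that

$$\sum_{r\in R_\delta}(r+\delta)^{d-2}\mathcal N(Y_r,r+\delta)\le C.\tag{10}$$

Suppose that at every point $x$ of the cluster one of the first two conditions in (6) is an equality. Then $h_x(0)=1$ or $|\nabla h_x(0)|=1$. By (4), (8) and Lemma 4.2, we have $r+\delta\ge c$ whenever $Y_r$ is nonempty. The sum then has at most $C$ nonzero terms, each at most $C$.

Otherwise the third condition is an equality at some point $x_0$ of the cluster. The two smallest eigenvalues of $\nabla^2h_{x_0}(0)$ then equal $-1$, so by (7) Lemma 4.4 applies to $h=h_{x_0}$. The change of variables $\zeta=L_{x_0}^{-1}T(z-T^{-1}x_0)$ maps every $Y_r$ into $|\zeta|\le1/10$ and distorts distances by a factor of at most $6$. By (4) and (8), it maps $Y_r$ into the union of the sets $Z_s$ with $s\asymp r+\delta$. The numbers $r+\delta$ grow geometrically and are at most $1$, so each $s$ is bounded and arises for at most $C$ values of $r$. Lemma 4.4 now gives (10). $\square$

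The two counts can now be combined.

**Lemma 4.6** *Let $\Phi$ be the feature map of $k_\gamma$ on bags in $B$. For each $f\in\mathcal S$ there is $W_f$ such that $\langle W_f,\Phi(X)\rangle$ is $0$ if $\max_Xf\le0$ and is at least $1$ if $\max_Xf\ge\gamma$. Both $\|W_f\|^2$ and $\|\Phi(X)\|^2$ are at most*

$$C\gamma^{-(d-1)/2}\sum_{\alpha,\beta}\alpha^{(d-2)/4}\beta^{(d-4)/4}.\tag{11}$$

**Proof:** Index the coordinates by $(\alpha,\beta,e,\delta,r)$ and a token. The vector $\Phi(X)$ has entry $(\kappa_{\alpha\beta}(r+\delta))^{1/2}$ at the tokens in $\tau_{\delta,r}(T^{-1}X)$, and zero elsewhere. Give $W_f$ the entry $(\kappa_{\alpha\beta}(r+\delta))^{-1/2}$ at each witness of a point of $E$ with that shape, direction and parameters, and zero elsewhere.

The inner product counts the witnesses held by $X$. If $\max_Xf\le0$, there are none, by Lemma 4.1(b). If $\max_Xf\ge\gamma$, let $x$ be a maximizer. Then $T^{-1}x$ maximizes $g_T$ over $T^{-1}X$, and Lemmas 4.2 and 4.1(a) supply a witness.

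Since $\|T\|\le1$, the set $\{D_{T^{-1}X}\le1\}$ lies in $T^{-1}(2B)$, which has volume $C\omega^{-1}\beta^{1-d}$. Also $|\mathcal E_{\alpha\beta}|\le C(\beta/\omega)^{d-1}$. Lemma 3.3 therefore gives

$$\|\Phi(X)\|^2\le C\sum_{\alpha,\beta}\kappa_{\alpha\beta}\,\omega^{-d}\sum_\delta\delta^{1-d},$$

while Lemmas 4.3 and 4.5 give

$$\|W_f\|^2\le C\sum_{\alpha,\beta}\kappa_{\alpha\beta}^{-1}\,\alpha^{-1}\beta^{1-d}\sum_\delta\delta^{1-d}.$$

In both bounds the coefficient of the inner sum is $\alpha^{(d-2)/4}\beta^{(2-5d)/4}$. By (3), the inner sum is at most $C(\beta^3/\gamma)^{(d-1)/2}$. Multiplying gives (11). $\square$

## 5. Bags of Two Instances

We now bound the margin of an arbitrary kernel on bags. The plan follows Bun and Juvekar (2026): average the classifier into a function of two variables, show that this function is smooth, and compare it with a polynomial. We average over a flat family of concepts instead of a sphere, and Plancherel's theorem then yields the exact exponent. The obstruction for polynomials goes back to Minsky and Papert (1969).

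**Lemma 5.1** *There is $K=K(d)$ such that no polynomial $Q$ of degree less than $d$ satisfies $Q(s,t)\operatorname{sgn}\max(s,t)>0$ for all $1/K\le|s|,|t|\le1$.*

**Proof:** Otherwise normalize the coefficients and take a subsequential limit as $K\to\infty$. This gives $Q\ne0$ with $Q\le0$ on $[-1,0]^2$ and $Q\ge0$ on the other three quadrants of $[-1,1]^2$. Write $Q=s^jQ_1$ with $Q_1(0,\cdot)\not\equiv0$. For $t\in(-1,0)$ with $Q_1(0,t)\ne0$, the sign changes across $s=0$, so $j$ is odd. For such $t\in(0,1)$ it does not change, so $j$ is even. $\square$

**Lemma 5.2** *If $k_I$ contains quadrics, then $\mu_2(\gamma)\le C\gamma^{(d-1)/2}$ for $\gamma\le c$.*

**Proof:** Put $n=d-1$ and $U=\{x\in\mathbb R^n:|x|\le1/4\}$. For $v\in U$ and $\theta\in[-\frac1{16},\frac1{16}]^2$, define on $\mathbb R^n\times\mathbb R$

$$q_{v,\theta}(x,z)=\big(\tfrac14+z-\langle v,x\rangle-\theta_1\big)\big(\tfrac14-z-\langle v,x\rangle-\theta_2\big).$$

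These polynomials form a bounded set in a finite-dimensional space, so all $c\rho q_{v,\theta}$ are scores for a single $c>0$. For $x,y\in U$ and $z_1,z_2\in[-\frac14,\frac14]$, consider the bag $\{(x,z_1-\frac14),(y,\frac14-z_2)\}\subset B$. Put

$$s=z_1-\langle v,x\rangle-\theta_1,\qquad t=z_2-\langle v,y\rangle-\theta_2.$$

The values of $q_{v,\theta}$ at the two instances are $s$ and $t$, each multiplied by a factor of at least $1/8$. So when $|s|,|t|\ge C\gamma$, the bag is clear and its label is $\operatorname{sgn}\max(s,t)$.

Let a kernel have margin $\mu>0$. Absorbing the offset into one more coordinate gives vectors $W(v,\theta)$ and $\Psi(x,y,z_1,z_2)$ of norm at most $\sqrt2$ with

$$\operatorname{sgn}\max(s,t)\,\langle W,\Psi\rangle\ge\mu\qquad\text{whenever }|s|,|t|\ge\gamma_1,\tag{12}$$

where $\gamma_1=C\gamma$. Round the arguments of $W$ and $\Psi$ to finite nets so fine that $s$ and $t$ change by at most $\gamma$, and increase $\gamma_1$ by $\gamma$. Then (12) still holds, and $W$ and $\Psi$ are measurable with finitely many values. Extend both by zero outside their domains and define

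$$G(s,t)=\int\big\langle W(v,\theta),\,\Psi(x,y,\langle v,x\rangle+\theta_1+s,\langle v,y\rangle+\theta_2+t)\big\rangle\,dv\,d\theta\,dx\,dy.$$

This function has compact support, and it is continuous because translation is continuous in $L^1$. For $|s|,|t|\le1/8$ the arguments of $\Psi$ stay in its domain. Hence

$$\operatorname{sgn}\max(s,t)\,G(s,t)\ge c\mu\qquad\text{for }\gamma_1\le|s|,|t|\le1/8.\tag{13}$$

Let $\widehat W$ be the Fourier transform of $W$, and $\widetilde\Psi$ that of $\Psi$ in its last two variables. With the inner product extended bilinearly, substituting $z_1,z_2$ for $s,t$ gives

$$\widehat G(\xi,\eta)=\int_{U^2}\big\langle\widehat W(-\xi x-\eta y,-\xi,-\eta),\,\widetilde\Psi(x,y,\xi,\eta)\big\rangle\,dx\,dy.$$

If $\max(|\xi|,|\eta|)\ge R$, a change of variables in $x$ or in $y$ gives

$$\int_{U^2}\|\widehat W(-\xi x-\eta y,-\xi,-\eta)\|^2\,dx\,dy\le CR^{-n}\int_{\mathbb R^n}\|\widehat W(u,-\xi,-\eta)\|^2\,du.$$

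By the Cauchy–Schwarz inequality and Plancherel's theorem, for every $R>0$,

$$\int_{\max(|\xi|,|\eta|)\ge R}|\widehat G|\le CR^{-n/2}\|W\|_{L^2}\|\Psi\|_{L^2}\le CR^{-n/2}.\tag{14}$$

Put $\varepsilon=K\gamma_1$, which is at most $1/8$ for small $\gamma$. In the Fourier inversion formula for $G$, discard the frequencies with $\max(|\xi|,|\eta|)\ge1/\varepsilon$. In the remaining integral, replace the exponential by its Taylor polynomial of degree $d-1$, and take the real part. This gives a polynomial $Q$ of degree less than $d$. Applying (14) to dyadic shells, we find on $[-\varepsilon,\varepsilon]^2$ that

$$|G-Q|\le C\varepsilon^{n/2}+C\sum_{\text{dyadic }R\le1/\varepsilon}(\varepsilon R)^dR^{-n/2}\le C\varepsilon^{n/2}.$$

If this bound were less than the $c\mu$ in (13), then $Q(\varepsilon s,\varepsilon t)$ would contradict Lemma 5.1. Hence $\mu\le C\gamma^{n/2}$. $\square$

The main theorem follows from Lemmas 4.6 and 5.2.

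**Theorem 5.3** *Let $d\ge5$ and let $k_I$ be a smooth kernel on $B$. There are positive constants $c,C,\Lambda,\gamma_0$, depending only on $d$ and $k_I$, such that the following hold for $\gamma\le\gamma_0$.*

*(a) A constant multiple of the probe kernel $k_{\gamma/\Lambda}$ has margin at least $c\gamma^{(d-1)/2}$ at level $\gamma$ on bags of all sizes.*

*(b) If $k_I$ also contains quadrics, in particular if it is Gaussian, then*

$$c\,\gamma^{(d-1)/2}\le\mu_m(\gamma)\le C\,\gamma^{(d-1)/2}\qquad\text{for all }2\le m\le\infty.$$

**Proof:** Multiply the extension of $\phi$ and the offset by a fixed smooth cutoff equal to $1$ on $B$. This shows that, for a constant $\Lambda\ge1$, every score divided by $\Lambda$ extends to a member of $\mathcal S$. For $d\ge5$ both exponents in the sum in (11) are positive, so the sum is at most $C$. Lemma 4.6 at level $\gamma/\Lambda$ and observation (1) give (a). Part (b) follows from $\mu_\infty\le\mu_m\le\mu_2$ and Lemma 5.2. $\square$

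Since $\mu_1(\gamma)\ge\gamma$, the whole cost of the MI setting is thus incurred at the second instance.

The probe kernel serves all of $\mathcal S$ at once. For such a guarantee, two derivatives would not be enough. The reason is the known limit on the margin of set disjointness, whose short proof we include.

**Proposition 5.4** *Suppose the scores in Definition 2.1 are replaced by all $C^2$ functions whose derivatives of orders $0,1,2$ are bounded by $1$. Then every kernel has margin at most $C\gamma^{d/2}$ on bags of unrestricted size, for $\gamma\le c$.*

**Proof:** Take $N+1\asymp\gamma^{-d/2}$ points of $B$ that are $C\sqrt\gamma$ apart. Disjoint bump functions realize every pattern of values $\pm\gamma$ on them. Keep the last point negative and include it in every bag. Margin $\mu$ then gives vectors $W(S),\Psi(Z)$ of norm at most $\sqrt2$, for $S,Z\subseteq\{1,\dots,N\}$. Their inner product $F(S,Z)$ is at most $-\mu$ if $S\cap Z=\emptyset$ and at least $\mu$ otherwise.

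Place each $i$ independently in $S$ only, in $Z$ only, or in neither, with equal probabilities. Put $\partial_iW(S)=W(S\cup\{i\})-W(S\setminus\{i\})$, and likewise for $\Psi$. The two indicators of $i$ have variance $2/9$ and correlation $-1/2$. Expanding in the orthonormal products of standardized indicators, with coefficients $W_A$ and $\Psi_A$, gives

$$\sum_i\mathbb E\langle\partial_iW,\partial_i\Psi\rangle=\tfrac92\sum_{A\ne\emptyset}|A|(-\tfrac12)^{|A|-1}\langle W_A,\Psi_A\rangle\le9.$$

Expanding the differences instead shows that the left side is at least

$$N\mu+3\,\mathbb E\big[(N-2|S\cup Z|)F(S,Z)\big]\ge N\mu-6N\Pr\big[|S\cup Z|<N/2\big]\ge N\mu-48,$$

by Chebyshev's inequality. Hence $\mu\le57/N$. $\square$

## 6. Conclusions and Future Work

We have strengthened the separability theorem for MI kernels in two respects. The bound on the bag size can be dropped exactly when the instances form a totally bounded set in feature space. For Gaussian and similar kernels in dimension at least five, the best margin has the exact order $\gamma^{(d-1)/2}$ at every bag size from two upward.

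Low dimensions are not fully resolved. Lemmas 4.6 and 5.2 hold there too, but the sum in (11) leaves a gap of a factor $\log(1/\gamma)$ for $d=4$, $\gamma^{-1/12}$ for $d=3$, and $\gamma^{-1/6}\log(1/\gamma)$ for $d=2$.

The results concern fixed $d$, and we have neither optimized the constants nor run experiments. The probe kernel can be evaluated in time linear in the bag sizes, but its number of probes is exponential in $d$. Whether a sampled version is useful on high-dimensional data, such as molecular conformations, remains to be seen.
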